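# Every multilinear structure of a multidimensional function can be tested at the signal detection rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a function of $d$ variables in Gaussian white noise and test whether it is a sum of products of unknown functions, where the factors of each product depend on disjoint groups of variables. Examples are a small atomic dimension in the best tensor-product basis, Tukey-type interactions, and bounded tensor, slice or partition rank. These null hypotheses are nonlinear, singular and often too large to be estimated at the testing rate. We prove that for every such structure the minimax separation rate over anisotropic Besov balls is exactly that of signal detection, with the usual $\log\log$ price for adaptation. No smoothness is assumed under the null. When the structure is algebraic over $\mathbb C$, the rate is attained in polynomial time. This covers every algebraic property that is preserved by linear transformations acting on each variable separately. The result fails if two factors may share a variable.

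*Keywords:* Adaptation; Anisotropy; Atomic dimension; Composite null hypothesis; Hyperbolic wavelets; Minimax rate; Tensor rank

## 1. Introduction

A multivariate signal is easier to estimate and to interpret when it is assembled from functions of fewer variables. Aston, Autin, Claeskens, Freyermuth and Pouet [3] showed how to test assumptions of this kind under anisotropic smoothness. They treat the vanishing of Sobol components, and hence the atomic dimension (the largest order of interaction) and the relevance of a variable. For the component involving all variables, they find the detection rate $\varepsilon^{4\gamma/(1+4\gamma)}$ of Ingster and Stepanova [15]. Here $\varepsilon$ is the noise level and $\gamma^{-1}$ is the sum of the inverse directional regularities.

In [3], as in the additivity test of Abramovich et al. [1], the null hypothesis is spanned by part of a fixed basis. Testing it amounts to detecting a signal in the remaining coefficients. Aston et al. observe that the atomic dimension depends on the basis, and that one would like to use the basis in which the function is simplest. Once the basis is free, the null hypothesis is no longer linear. For $d=3$, the absence of a three-way interaction in some tensor-product basis with one coarse function per direction reads

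$$f(x)=\phi_1(x_1)g_1(x_2,x_3)+\phi_2(x_2)g_2(x_1,x_3)+\phi_3(x_3)g_3(x_1,x_2),\tag{1}$$

with six unknown functions. Tukey's model of nonadditivity [25] and low-rank tensor models are of the same nature.

Such hypotheses raise two difficulties. They have singular points, at which classical likelihood ratio theory fails [11]. They are also large: with isotropic smoothness, estimating a factor of more than $d/2$ variables is polynomially slower than detecting a signal. This excludes arguments based on the entropy of the null hypothesis, such as that of Gayraud and Pouet [12]. For other large hypotheses, including positivity and certain convex sets, testing really is slower than detection [5,18].

We show that this loss never occurs for sums of products of functions of disjoint variables, which we call multilinear structures. For each of them, a least squares statistic corrected for degrees of freedom estimates the distance to the structure at the detection rate. This gives the exact minimax and adaptive rates of testing. For algebraic structures we construct a second optimal test, which fits no factor and runs in polynomial time. By a theorem of Bik, Draisma, Eggermont and Snowden [4], this test applies to every hereditary algebraic property. The conclusion is a statistical counterpart of the testability of hereditary graph properties [2].

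The closest statistical results that we know are the following. Comminges and Dalalyan [9] obtain minimax rates for a null hypothesis defined by one diagonal quadratic functional. Shapiro et al. [21] derive chi-square asymptotics for testing tensor rank in fixed dimension. Sturma et al. [24] test polynomial constraints in singular models through unbiased estimates, an idea that we also use. Invariant polynomials serve to detect tensor signals in Kunisky et al. [19]. None of these works gives a separation rate for a hypothesis such as (1).

Both of our tests rest on the fact that a random sketch of bounded size preserves the distance to a multilinear structure. Its proof borrows the sketch-and-guess idea of Song et al. [22] and Mahankali et al. [20], developed for specific tensor formats, and uses an induction on the factors in the spirit of Draisma [10]. Briët and Castro-Silva [6] study the related question of exact rank under random restrictions.

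Section 2 defines the structures and Section 3 the testing problem. Section 4 gives the minimax and adaptive rates, and Section 5 the polynomial-time test. Section 6 shows that disjointness is needed, and Section 7 is a discussion. All proofs are in the appendix.

## 2. Hyperbolic wavelet bases and multilinear structures

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. Enumerate a periodized, compactly supported orthonormal wavelet basis of $L_2([0,1))$ as $\varphi_0=1$ and $\varphi_{2^j+l}=\psi_{j,l}$ for $0\le l<2^j$. The hyperbolic basis consists of the products $\varphi_{\underline l}(x)=\prod_u\varphi_{l_u}(x_u)$, and we write $\theta_{\underline l}=\langle f,\varphi_{\underline l}\rangle$. For $\underline j\in\mathbb N^d$ put

$$k_u=2^{j_u},\qquad k_S=\prod_{u\in S}k_u,\qquad N=k_{[d]}.$$

Let $\mathrm{Proj}_{\underline j}$ be the projection on the $\varphi_{\underline l}$ with $l_u<k_u$ for all $u$. We identify $\mathrm{Proj}_{\underline j}f$ with its $k_1\times\dots\times k_d$ tensor of coefficients.

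**Definition 2.1** (Multilinear structure). Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Let $S_1,\dots,S_m$ be nonempty proper subsets of $[d]$, with repetitions allowed. Let $\mathcal I$ be the family of sets $I\subset[m]$ for which the $S_i$, $i\in I$, are pairwise disjoint. For $c\in\mathbb K^{\mathcal I}$ and $g_i\in L_2([0,1)^{S_i};\mathbb K)$ put

$$P_c(g)(x)=\sum_{I\in\mathcal I}c_I\prod_{i\in I}g_i(x_{S_i}).$$

A *multilinear structure* is a set $\mathcal N=\{P_c(g):c\in\mathcal C,\ g\text{ arbitrary}\}$ containing $0$, where $\mathcal C$ is any subset of $\mathbb K^{\mathcal I}$. It is *algebraic* if $\mathbb K=\mathbb C$ and $\mathcal C$ is constructible, that is, a finite Boolean combination of algebraic sets.

The following are multilinear structures.

- Functions of atomic dimension at most $\delta<d$, and functions that omit a given variable. These are the hypotheses of [3].
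- Tukey-type models, such as $g_1+g_2+g_3+cg_1g_2+c'g_1g_2g_3$ with $g_u=g_u(x_u)$. The simulations of [3] use functions of this form.
- Functions of bounded canonical, Tucker or tensor-train rank, and any tensor network with fixed bond dimensions.
- Functions of partition rank at most $r$, that is, sums of $r$ terms $g(x_S)h(x_{S^c})$ in which $S$ may vary. Slice rank is the case $|S|=1$.
- Functions of small atomic dimension in the best basis. Let $\delta_r^*(f)$ be the least $\delta$ for which there are $r$-dimensional coarse spaces $V_u\subset L_2([0,1))$ with
$$f\in\sum_{|S|=\delta}L_2([0,1)^S)\otimes\bigotimes_{u\notin S}V_u .$$
Then $\{\delta_r^*\le\delta\}$ is a multilinear structure for $\delta<d$. Model (1) is the case $r=1$, $\delta=2$, $d=3$.

Fix $\mathcal N$ and let $D(f)=\inf_{\nu\in\mathcal N}\|f-\nu\|_2$. For any integers $k_u\ge1$, let $\mathcal N_{\underline k}\subset\mathcal N$ be obtained by using only $\varphi_0,\dots,\varphi_{k_u-1}$ in direction $u$ in every factor. Since the factors of a product have disjoint variables, $\mathrm{Proj}_{\underline j}\mathcal N=\mathcal N_{\underline k}$. Hence

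$$D(\mathrm{Proj}_{\underline j}f)=\mathrm{dist}(\mathrm{Proj}_{\underline j}f,\mathcal N_{\underline k})\le D(f)\le D(\mathrm{Proj}_{\underline j}f)+\|f-\mathrm{Proj}_{\underline j}f\|_2.\tag{2}$$

## 3. Model and minimax approach

The function $f\in L_2([0,1)^d)$ is real. In the sequence form of the Gaussian white noise model we observe

$$Y_{\underline l}=\theta_{\underline l}+\varepsilon\xi_{\underline l},\qquad \xi_{\underline l}\ \text{i.i.d. standard normal}.$$

**Definition 3.1** (Besov ball). For $\underline s\in(0,\infty)^d$ and $L>0$, the ball $B^{\underline s}_{2,\infty}(L)$ consists of the $f$ such that

$$\sum_{\underline l:\ l_u\ge2^j}\theta_{\underline l}^2\le L^22^{-2js_u}\qquad\text{for all }u\in[d],\ j\ge0.$$

We put $\gamma=(\sum_us_u^{-1})^{-1}$.

This is the usual Nikol'skii condition on directional tails. The ball in [3] constrains each block of coefficients separately and is slightly larger.

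Given a set $\mathcal S$ of smoothness vectors and radii $r(\underline s)$, we test

$$\mathcal H_0:\ D(f)=0\qquad\text{against}\qquad\mathcal H_a:\ f\in B^{\underline s}_{2,\infty}(L)\text{ and }D(f)\ge r(\underline s)\text{ for some }\underline s\in\mathcal S.$$

Neither smoothness nor a norm bound is imposed under $\mathcal H_0$. The *risk* of a test is the sum of its maximal probabilities of error of types I and II.

**Definition 3.2.** We call $r_\varepsilon(\underline s)$ the minimax rate on $\mathcal S$ if for every $\alpha\in(0,1)$ there are $0<c<C$ such that, for all small $\varepsilon$:

1. (Upper bound) some test has risk at most $\alpha$ when $r=Cr_\varepsilon$;
2. (Lower bound) every test, randomized or not, has risk greater than $\alpha$ when $r=cr_\varepsilon$.

When $\mathcal S$ is not a single point, we speak of the adaptive minimax rate.

## 4. Nonparametric tests for a given structure

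Fix $\underline j$, and let $Y\in\mathbb R^N$ be the corresponding tensor of observations. Call the factor $g_i$ *large* if $k_{S_i}>\sqrt N$, and *small* otherwise. Two large factors share a variable, so no product contains both. Thus $P_c(g)$ is jointly affine in the large factors. Writing $a$ for the list consisting of $c$ and the small factors, we have

$$P_c(g)=v_a+\sum_{i\text{ large}}g_i\otimes w_i(a),\qquad\mathcal N_{\underline k}=\bigcup_a\,(v_a+\mathcal L_a).\tag{3}$$

Here $w_i(a)$ is a tensor in the variables $S_i^c$, and $\mathcal L_a$ is the $\mathbb K$-linear space swept out by the sum as the large factors vary.

**Definition 4.1** (Test statistic). Let

$$T_{\underline j}=\inf_a\Big\{\mathrm{dist}^2(Y,v_a+\mathcal L_a)-\varepsilon^2(N-\dim_{\mathbb K}\mathcal L_a)\Big\},\qquad\hat D_{\underline j}=\sqrt{\max(T_{\underline j},0)}.$$

**Theorem 4.1.** *There is a constant $C_0$, depending only on $d$ and $m$, with the following property. For every multilinear structure, every $f$, $\underline j$, $\varepsilon$ and every $x\ge1$, with probability at least $1-e^{-x}$,*

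$$\big|\hat D_{\underline j}-D(\mathrm{Proj}_{\underline j}f)\big|\le t_{\underline j}(x):=C_0\,\varepsilon\big((Nx)^{1/4}+x^{1/2}\big).$$

This is the precision with which one can estimate the norm of a vector in $\mathbb R^N$. The bound holds at singular points, contains no condition number, and does not involve the dimension of $\mathcal N_{\underline k}$, which may far exceed $\sqrt N$.

**Definition 4.2** (Testing procedure). Let $\Delta_{\underline j}(x)=\mathbf 1\{\hat D_{\underline j}>t_{\underline j}(x)\}$.

### 4.1. Minimax optimal procedure

For $r\in(0,1)$ define the truncation levels $\underline j(\underline s,r)$ by $j_u=\lceil s_u^{-1}\log_2(1/r)\rceil$. At these levels,

$$r^{-1/\gamma}\le N\le2^dr^{-1/\gamma},\qquad\|f-\mathrm{Proj}_{\underline j}f\|_2\le\sqrt d\,Lr\quad\text{for }f\in B^{\underline s}_{2,\infty}(L).\tag{4}$$

**Theorem 4.2.** *For every multilinear structure and every $\underline s$, the minimax rate on $\{\underline s\}$ is*

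$$r_\varepsilon=\varepsilon^{4\gamma/(1+4\gamma)}.$$

*It is attained by $\Delta_{\underline j}(1+\log(2/\alpha))$ with $\underline j=\underline j(\underline s,r_\varepsilon)$. Moreover, $\mathbb E_f|\hat D_{\underline j}-D(f)|\le Cr_\varepsilon$ uniformly over $B^{\underline s}_{2,\infty}(L)$.*

Aston et al. note that with large samples the size of a departure from the structure matters more than a $p$-value. The last assertion shows that this size can be estimated at no cost in rate.

### 4.2. Adaptive minimax procedure

**Theorem 4.3.** *Let $\mathcal S\subset(0,\infty)^d$ be compact, connected and not a single point. For every multilinear structure, the adaptive minimax rate on $\mathcal S$ is*

$$r'_\varepsilon(\underline s)=\big(\varepsilon^4\log\log\varepsilon^{-1}\big)^{\gamma/(1+4\gamma)}.$$

*It is attained by the maximum of $\Delta_{\underline j}(x)$ over $\underline j\in\{0,\dots,J\}^d$, where $J=\lceil4\log_2\varepsilon^{-1}\rceil$ and $x=1+\log(2(J+1)^d/\alpha)$.*

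This covers both an unknown $\gamma$ and the partially adaptive setting of [3], in which $\gamma$ is known.

## 5. Tests that combine polynomial identities

The statistic $T_{\underline j}$ requires a nonconvex minimization in high dimension. For algebraic structures this can be avoided.

### 5.1. A polynomial-time procedure

Fix a large integer $t$, depending only on $\mathcal N$. Let $R_u=\mathrm{diag}(1,G_u')$, where the $G'_u$ are independent $t\times(k_u-1)$ matrices with i.i.d. $N(0,1/t)$ entries. The map $R=R_1\otimes\dots\otimes R_d$ sends $\mathcal N_{\underline k}$ into the fixed set

$$V=\overline{\mathcal N_{(t+1,\dots,t+1)}}\subset\mathbb C^n,\qquad n=(t+1)^d.$$

Lemma A.5 provides a finite set $\mathcal Q$ of nonnegative polynomials on $\mathbb R^n$ that vanish on $V\cap\mathbb R^n$. This set depends only on $\mathcal N$. Let $n_0$ be twice their largest degree.

For a polynomial $p$ of degree at most $n_0$, put $\mu_p(\theta)=\mathbb E_R\,p(R\theta)$. Let $\tilde\mu_p$ be its polarization, the symmetric multi-affine function of $n_0$ arguments that equals $\mu_p$ on the diagonal. Suppose that we have

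$$Y_1,\dots,Y_{n_0}\in\mathbb R^N\text{ independent},\qquad\mathbb EY_l=\theta,\qquad\mathrm{Cov}(Y_l)\preceq\sigma^2I.\tag{5}$$

Then $\hat\mu_p=\tilde\mu_p(Y_1,\dots,Y_{n_0})$ is unbiased for $\mu_p(\theta)$. With $\lambda=K\sigma N^{1/4}$ and $\beta$ ranging over multi-indices, set

$$p^\sharp=\sum_{\beta\ne0}\lambda^{2|\beta|}(\partial^\beta p)^2,\qquad\Lambda=\max_{p\in\mathcal Q}\mathbf 1\{\hat\mu_p^2>\hat\mu_{p^\sharp}\}.$$

**Theorem 5.1.** *Let $\mathcal N$ be algebraic and $\alpha\in(0,1)$. There are constants $K$ and $C$, depending only on $\mathcal N$ and $\alpha$, such that under (5):*

1. *$\mathbb P(\Lambda=1)\le\alpha/2$ if $\mathrm{dist}(\theta,\mathcal N_{\underline k})=0$;*
2. *$\mathbb P(\Lambda=0)\le\alpha/2$ if $\mathrm{dist}(\theta,\mathcal N_{\underline k})\ge C\sigma N^{1/4}$.*

*The test takes $O(N^{n_0})$ arithmetic operations. In particular, the rate of Theorem 4.2 is attained by a randomized test in time polynomial in $\varepsilon^{-1}$.*

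**Remark 5.1.** Condition (5) does not require Gaussian noise. It holds for empirical coefficients computed on $n_0$ subsamples, both in regression with uniform random design and bounded conditional second moment of the response, and for a sample from a bounded density. The upper bound therefore holds in these models at every smoothness, with $\varepsilon^{-2}$ replaced by the sample size.

**Remark 5.2.** The test keeps its level if the factors are required to be real, but its power is stated in terms of the distance to the complex structure. For example, real parts of the complex structure $\{\delta_r^*\le\delta\}$ lie in the real structure $\{\delta^*_{2r}\le\delta\}$. So $\Lambda$ separates the real hypothesis $\delta^*_r\le\delta$ from functions that are far from the real structure $\{\delta^*_{2r}\le\delta\}$.

### 5.2. Hereditary properties

A structural hypothesis need not come with a parametrization. A *hereditary algebraic property* is a family of nonempty algebraic sets $X_{\underline k}\subset\mathbb C^{k_1}\otimes\dots\otimes\mathbb C^{k_d}$, not all equal to the whole space, such that

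$$(A_1\otimes\dots\otimes A_d)X_{\underline k}\subset X_{\underline k'}\qquad\text{for all linear maps }A_u:\mathbb C^{k_u}\to\mathbb C^{k'_u}.$$

A function has the property if $\mathrm{Proj}_{\underline j}f\in X_{\underline k}$ for every $\underline j$.

**Theorem 5.2.** *The complex functions with a given hereditary algebraic property form the closure of an algebraic multilinear structure. Hence Theorems 4.1–4.3 and 5.1 hold for every such property.*

## 6. Structures with overlapping factors

The disjointness in Definition 2.1 cannot be removed, even for a single product of two factors.

**Proposition 6.1.** *Let $d=3$ and replace $\mathcal N$ by the set of square integrable functions $g(x_1,x_3)h(x_2,x_3)$. Define $\gamma'<\gamma$ by*

$$\frac1{\gamma'}=\frac1{s_1}+\frac1{s_2}+\frac3{2s_3}.$$

*For every $\underline s$, the lower bound of Definition 3.2 holds on $\{\underline s\}$ with the rate $\varepsilon^{4\gamma'/(1+4\gamma')}$.*

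A shared variable thus costs a power of $\varepsilon$. A similar loss is known in discrete conditional independence testing [7].

## 7. Discussion

The rates found in [3] for the highest Sobol component are shared by all multilinear structures. In particular, choosing the tensor-product basis from the data does not change the rate for testing the atomic dimension.

The dimension and the structure are fixed throughout. Our constants and the degree $n_0$ grow very quickly with them, so Theorem 5.1 is a complexity statement and not yet a practical algorithm. We have not proved that polynomial time suffices for every structure with real factors when separation is measured from the real structure itself. Nor do we determine the exact rates for overlapping factors.

## Appendix A

We use the following standard results, in which $C$ is an absolute constant.

- **(W)** Warren's bound, in the form given in [13]. If $\ell\ge M$, then $\ell$ real polynomials of degree at most $b$ in $M$ variables realize at most $(Cb\ell/M)^M$ sign vectors in $\{-1,0,1\}^\ell$.
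- **(H)** Haussler's bound [14]. A class of $[-1,1]$-valued functions of pseudo-dimension at most $v\ge1$ has $\eta$-covering number at most $(C/\eta)^v$ in $L_1$ of any probability measure, for $\eta\le1$.
- **(HW)** The Hanson–Wright inequality. For a real standard Gaussian vector $\xi$ and a Hermitian matrix $B$, we have $|\xi^TB\xi-\mathrm{tr}B|\le C(\|B\|_{HS}\sqrt y+\|B\|y)$ with probability at least $1-2e^{-y}$.
- **(G)** Hypercontractivity and the Carbery–Wright inequality [8]. A nonzero real polynomial $q$ of degree at most $b$ in Gaussian variables satisfies $\|q\|_4\le3^{b/2}\|q\|_2$ and $\mathbb P(|q|\le\eta\|q\|_2)\le Cb\eta^{1/b}$.

Below, constants may change from line to line. They never depend on $\underline k$, $\theta$ or $\varepsilon$.

### A.1. Random sketches preserve the distance to a structure

Let $E_u=\mathbb K^{k_u}$ and $E_S=\bigotimes_{u\in S}E_u$, with $E_\emptyset=\mathbb K$ and Euclidean norms. An element of $E_S$ has *type* $S$.

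Given symbols with nonempty types, an *expression* of type $S$ is a linear combination of tensor products of symbols whose types partition $S$. Substituting expressions into an expression gives an expression. Expressions commute with linear maps acting on each direction separately. For a list $h$ of tensors, $\langle h\rangle_S$ denotes the space of values of the expressions of type $S$ in $h$. Its dimension is at most $2^{\#h}$.

A *$t$-sketch* is a family $G=(G_u)$ of independent $t\times k_u$ matrices with i.i.d. $N(0,1/t)$ entries. We write $G_Uw$ for the result of applying $G_u$ in the directions $u\in U$, and $Gw$ when $U$ is the type of $w$.

A *$G$-slice* of $w\in E_S$ is obtained by choosing $U\subsetneq S$ and contracting each direction $u\in U$ with one row of $G_u$. The choice $U=\emptyset$ gives $w$ itself. Let $\mathrm{sl}_G(h)$ be the list of all slices of members of $h$. It has at most $(t+1)^d\#h$ members.

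**Lemma A.1.** *Let $U\subset S$, let $W\subset E_S$ be a subspace of dimension at most $p$, and let $t\ge t(d,p,\eta)$. With probability at least $1-\eta$, we have $\frac12\|w\|\le\|G_Uw\|\le2\|w\|$ for all $w\in W$.*

**Proof.** For unit tensors $v,w$, the product $\langle G_uv,G_uw\rangle$ is the average of $t$ independent Gaussian quadratic forms whose matrix has Hilbert–Schmidt norm at most $1$. It has mean $\langle v,w\rangle$ and variance at most $2/t$. So $G_u$ changes the Gram matrix of an orthonormal basis of $W$ by a matrix of expected squared Hilbert–Schmidt norm at most $2p^2/t$. Apply Markov's inequality to the directions in $U$ one after another, conditionally on the previous ones. □

The next lemma says that any approximation of $\theta$ can be rebuilt from boundedly many slices of $\theta$.

**Lemma A.2.** *Let $P(g,h)$ be an expression of type $[d]$ in at most $M$ symbols, where $g_i$ has type $S_i$. Fix values of $g$ and $h$, a tensor $\theta\in E_{[d]}$ and $\eta>0$. There is $t=t(d,M,\eta)$ such that, with probability at least $1-\eta$ over a $t$-sketch $G$, there exist $g'_i\in\langle\mathrm{sl}_G(\theta,h)\rangle_{S_i}$ with*

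$$\|\theta-P(g',h)\|\le5^{2^d}\|\theta-P(g,h)\|.$$

**Proof.** List the nonempty subsets of $[d]$ by nonincreasing cardinality. We prove the statement by induction on $b$, for all $M$ and $\eta$ and with constant $5^b$, when all the $S_i$ are among the last $b$ sets of the list. For $b=0$ there is no $g_i$ and nothing to prove.

Let $S$ be the first of the last $b$ sets, and let $T=S^c$. Let $g_1,\dots,g_p$ be the members of $g$ of type $S$, and let $g^-$ be the others. No product contains two of $g_1,\dots,g_p$, so

$$P(g,h)=\sum_{l\le p}g_l\otimes w_l+Q,$$

where $w_l\in E_T$ and $Q$ are expressions in $(g^-,h)$. Put $\varrho=\theta-P(g,h)$ and $W=\mathrm{span}(w_l)$. By Lemma A.1, a sketch $G$ of bounded size satisfies, with probability at least $1-\eta/2$,

$$\|G_T\varrho\|\le2\|\varrho\|,\qquad\|G_Tw\|\ge\tfrac12\|w\|\quad(w\in W).$$

Fix such a $G$. The restriction of $G_T$ to $W$ has a left inverse $\Gamma$ with values in $W$ and norm at most $2$. Write $\Gamma y=\sum_l\Gamma_l(y)w_l$ with linear forms $\Gamma_l$, and set

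$$\tilde g_l=(I_S\otimes\Gamma_l)\,G_T(\theta-Q).$$

Then $\sum_l\tilde g_l\otimes w_l=\sum_lg_l\otimes w_l+(I_S\otimes\Gamma)G_T\varrho$. Therefore

$$\|\theta-P(\tilde g,g^-,h)\|\le5\|\varrho\|.$$

Each $\tilde g_l$ is a linear combination of slices of $\theta$ and of $Q$. A slice of a product is a product of slices of its factors, times scalars that come from fully contracted factors. We absorb these scalars into the coefficients. With $g^1=\mathrm{sl}_G(g^-)$ and $h^1=\mathrm{sl}_G(\theta,h)$, this gives

$$(\tilde g,g^-)=F(g^1,h^1)$$

for a tuple $F$ of expressions.

Now regard the members of $g^1$ as independent symbols. Their types are among the last $b-1$ sets, and the lengths of $g^1$ and $h^1$ are bounded. Apply the induction hypothesis to the expression $P(F(g^1,h^1),h)$, with an independent sketch $G'$ and failure probability $\eta/2$. We obtain a list $g^2$ of values of expressions in $\mathrm{sl}_{G'}(\theta,h^1)$ such that $g'=F(g^2,h^1)$ satisfies

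$$\|\theta-P(g',h)\|\le5^{b-1}\cdot5\|\varrho\|.$$

Finally, stack the rows of $G$ and $G'$ and rescale them to form one sketch. The members of $h^1$ and of $\mathrm{sl}_{G'}(\theta,h^1)$ are multiples of slices of $(\theta,h)$ for this sketch. Hence $g'$ has the required form. □

**Proposition A.1.** *Let $\mathcal P$ be any nonempty set of expressions of type $[d]$ in a fixed list $(g,h)$ of at most $M$ symbols. For a value of $h$, put $\mathcal M(h)=\{P(g,h):P\in\mathcal P,\ g\text{ arbitrary}\}$. If $t\ge t(d,M)$, then for every $\theta$ and $h$, a $t$-sketch satisfies, with probability at least $8/9$,*

$$\mathrm{dist}(\theta,\mathcal M(h))\le C_d\,\mathrm{dist}(G\theta,\mathcal M(Gh)),\qquad C_d=2^{1+d/2}5^{2^d}.$$

*In $\mathcal M(Gh)$ the free factors range over tensor products of $\mathbb K^t$.*

**Proof.** Let $t_0$ be given by Lemma A.2 with $\eta=0.1$, and let $t=t_0+t_1$ with $t_1\ge t_0$. Let $H$ be a $t_0$-sketch of $(\mathbb K^t)^{\otimes d}$, independent of $G$. Put $Z_u=H_uG_u$ and

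$$W=\langle\mathrm{sl}_Z(\theta,h)\rangle_{[d]}.$$

The dimension of $W$ is bounded independently of $t_1$.

Let $O_u$ be a $t_1\times t$ matrix, determined by $H_u$, whose rows are orthonormal and orthogonal to those of $H_u$. Given $H$, the matrices $\sqrt{t/t_1}\,O_uG_u$ form a $t_1$-sketch that is independent of $Z$. For $t_1$ large, Lemma A.1 therefore shows that the event

$$\mathcal E=\{\|w\|\le2^{1+d/2}\|Gw\|\text{ for all }w\in W\}$$

has probability at least $0.9$.

Let $\mathcal B$ be the set of $G$ for which the conclusion fails, and fix $G\in\mathcal B$. Choose $P$ and $g$ with

$$C_d\|G\theta-P(g,Gh)\|<\mathrm{dist}(\theta,\mathcal M(h)).$$

Apply Lemma A.2 to $G\theta$ and $Gh$ with the sketch $H$. With probability at least $0.9$ over $H$, it yields $g'$ built from $H$-slices of $(G\theta,Gh)$. An $H$-slice of $Gw$ is the image under $G$ of the corresponding $Z$-slice of $w$. So $g'=Gg''$ with $g''_i\in\langle\mathrm{sl}_Z(\theta,h)\rangle_{S_i}$.

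The tensor $w=\theta-P(g'',h)$ lies in $W$, and

$$2^{1+d/2}\|Gw\|\le C_d\|G\theta-P(g,Gh)\|<\mathrm{dist}(\theta,\mathcal M(h))\le\|w\|.$$

Thus $\mathcal E$ fails. It follows that $0.9\,\mathbb P(\mathcal B)\le0.1$. □

### A.2. Proof of Theorem 4.1

The projection on $\mathcal L_a$ is not continuous in $a$, so its entropy cannot be bounded by discretizing $a$. We use the sketch instead.

**Lemma A.3.** *Let $w_1(a),\dots,w_p(a)$ be tensors of nonempty types $T_1,\dots,T_p$, whose entries are polynomials of degree at most $b$ in $a\in\mathbb R^M$, where $M\ge1$. Let $\Pi_a$ be the orthogonal projection on $\mathcal L_a=\sum_iw_i(a)\otimes E_{T_i^c}$. For $\eta\le1$, the family $\{\Pi_a\}$ has $\eta$-covering number at most $(2/\eta)^{CM}$ in operator norm, where $C=C(d,p,b)$.*

**Proof.** The space $\mathcal L_a$ has the form $\mathcal M(w(a))$ of Proposition A.1. Fix an admissible $t$. Let $\Pi_a^G$ be the orthogonal projection on the linear space $\mathcal M(Gw(a))$, which contains $G\mathcal L_a$.

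Let $\nu\in\mathcal L_{a'}$ be a unit vector. Since $\mathbb E\|G\nu\|^2=1$, we have $\|G\nu\|\le2$ with probability at least $3/4$. So, with probability at least $1/2$,

$$\mathrm{dist}(\nu,\mathcal L_a)\le C_d\|(\Pi^G_{a'}-\Pi^G_a)G\nu\|\le2C_d\|\Pi^G_{a'}-\Pi_a^G\|.$$

The left side is not random, so it is at most $4C_d\,\mathbb E\|\Pi^G_{a'}-\Pi^G_a\|$. Exchange $a$ and $a'$, and use $\Pi_a-\Pi_{a'}=\Pi_a(I-\Pi_{a'})-(I-\Pi_a)\Pi_{a'}$. This gives

$$\|\Pi_a-\Pi_{a'}\|\le8C_d\,\mathbb E\|\Pi_a^G-\Pi^G_{a'}\|.\tag{6}$$

The matrix $\Pi^G_a$ has bounded size. Each of its real coordinates equals $\Phi(Gw(a))$, where $\Phi$ is a $[-1,1]$-valued semialgebraic function that depends only on $t$ and the types. By the Tarski–Seidenberg theorem, $\{(y,v):\Phi(y)>v\}$ is a fixed Boolean combination of polynomial sign conditions.

For given $(G,v)$, the condition $\Phi(Gw(a))>v$ is therefore determined by the signs of boundedly many polynomials of bounded degree in $a$. By (W), shattering $\ell\ge M$ pairs $(G,v)$ requires $2^\ell\le(C\ell/M)^M$, and so $\ell\le CM$. The class of functions $G\mapsto\Phi(Gw(a))$ thus has pseudo-dimension at most $CM$. Apply (H) to each coordinate, intersect the resulting partitions of the parameter space, and use (6). □

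**Lemma A.4.** *Let $\mathcal A$ be a family of orthogonal projections of rank at most $q$, with $\eta$-covering numbers at most $(2/\eta)^M$ in operator norm, where $M\ge1$. With probability at least $1-e^{-x}$,*

$$\sup_{A\in\mathcal A}\big|\|A\xi\|^2-\mathrm{rank}\,A\big|\le C\big(\sqrt{q(M+x)}+M+x\big).$$

**Proof.** Let $A_l$ approximate $A$ in a $2^{-l}$-net of $\mathcal A$, and put $A_{-1}=0$. Then $A=\sum_{l\ge0}(A_l-A_{l-1})$. The $l$-th increment has norm at most $3\cdot2^{-l}$ and rank at most $2q$, and it takes at most $e^{CM(l+1)}$ values. Apply (HW) to each value with $y=x+C'M(l+1)$, and sum over $l$. □

We now prove the theorem. Rescaling $f$ and $\mathcal C$, we may take $\varepsilon=1$. Write $Y=\theta+\xi$ with $\theta=\mathrm{Proj}_{\underline j}f$. Let $\Pi_a$ be the projection on the space $\mathcal L_a$ of (3), and put $z_a=(I-\Pi_a)(\theta-v_a)$. By (2) and (3), $\inf_a\|z_a\|=D(\theta)$. The quantity minimized in Definition 4.1 is

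$$T(a)=\|z_a\|^2+2\,\mathrm{Re}\langle z_a,\xi\rangle+(\|\xi\|^2-N)-(\|\Pi_a\xi\|^2-\mathrm{rank}\,\Pi_a).\tag{7}$$

Each of the boundedly many estimates below holds uniformly in $a$ with probability at least $1-2e^{-x}$. Adding a constant to $x$ makes them hold together with probability at least $1-e^{-x}$.

*The last term.* Number the large factors so that $k_{S_1}\ge k_{S_2}\ge\dots\ge k_{S_p}$. Let $\Pi^{(l)}$ be the projection on $\sum_{i\le l}E_{S_i}\otimes w_i$, with $\Pi^{(0)}=0$. Then $\Pi^{(l)}-\Pi^{(l-1)}$ is an orthogonal projection of rank at most $k_{S_l}$.

This projection depends only on $w_1,\dots,w_l$. Because of the ordering, these tensors have at most $2mN/k_{S_l}$ real coordinates in total. Take these coordinates as the parameters in Lemma A.3. Lemma A.4 then bounds the contribution of $\Pi^{(l)}-\Pi^{(l-1)}$ by

$$C\Big(\sqrt{k_{S_l}(N/k_{S_l}+x)}+N/k_{S_l}+x\Big)\le C(\sqrt{Nx}+x),$$

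since $\sqrt N<k_{S_l}\le N$. Summing over $l$ gives the same bound for the last term of (7).

*The cross term.* Let $\Pi_a'$ be the projection on $\mathcal L_a+\mathbb K(\theta-v_a)$. This space has the form in Lemma A.3, with one more generator, of type $[d]$. All generators are polynomials of degree at most $d+1$ in $a$, and $a$ has at most $C\sqrt N$ real coordinates. The difference $\Pi'_a-\Pi_a$ is the projection on $\mathbb Kz_a$. Lemmas A.3 and A.4 with $q=1$ give

$$|\langle z_a,\xi\rangle|^2\le C(\sqrt N+x)\|z_a\|^2.$$

*Conclusion.* By (HW), $|\|\xi\|^2-N|\le C(\sqrt{Nx}+x)$. So, with $\omega^2=C(\sqrt{Nx}+x)$,

$$\big|T(a)-\|z_a\|^2\big|\le2\omega\|z_a\|+\omega^2\qquad\text{for all }a.$$

Equivalently, $(\|z_a\|-\omega)^2-2\omega^2\le T(a)\le(\|z_a\|+\omega)^2$. Hence $\sqrt{\max(T(a),0)}$ is within $3\omega$ of $\|z_a\|$. Taking the infimum over $a$ proves the theorem. □

### A.3. Proofs of Theorems 4.2 and 4.3

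*Upper bounds.* Under $\mathcal H_0$, (2) gives $D(\mathrm{Proj}_{\underline j}f)=0$ for all $\underline j$. By Theorem 4.1 and a union bound, both tests have level $\alpha/2$.

At $\underline j=\underline j(\underline s,r_\varepsilon)$, (4) gives $\varepsilon N^{1/4}\le Cr_\varepsilon$. By (2), (4) and Theorem 4.1, for $f\in B^{\underline s}_{2,\infty}(L)$ we have

$$|\hat D_{\underline j}-D(f)|\le t_{\underline j}(x)+\sqrt d\,Lr_\varepsilon\le C\sqrt x\,r_\varepsilon$$

with probability at least $1-e^{-x}$. This gives the power in Theorem 4.2, and integration over $x$ gives the bound in expectation.

For Theorem 4.3 take $\underline j=\underline j(\underline s,r'_\varepsilon)$. Its coordinates are

$$j_u=\big\lceil a_u(\underline s)\log_2(1/\tilde\varepsilon)\big\rceil,\qquad a_u(\underline s)=\frac{4\gamma}{(1+4\gamma)s_u}<4,\qquad\tilde\varepsilon=\varepsilon(\log\log\varepsilon^{-1})^{1/4}.\tag{8}$$

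For small $\varepsilon$, uniformly on $\mathcal S$, we have $j_u\le J$ and $x\le\min(N,C\log\log\varepsilon^{-1})$. So $t_{\underline j}(x)\le C\tilde\varepsilon N^{1/4}\le Cr'_\varepsilon$, and the power follows in the same way.

*Lower bounds.* We use the random sign priors of Ingster [16] and Spokoiny [23]. The point to check is that they stay far from $\mathcal N$.

Let $r$ be $r_\varepsilon$ or $r'_\varepsilon$, and let $\underline j=\underline j(\underline s,r)$. Consider the block of the $N$ indices with $k_u\le l_u<2k_u$ for all $u$. For independent uniform signs $\zeta_{\underline l}$ on this block, put

$$f_\zeta=\frac{\kappa r}{\sqrt N}\sum_{\underline l}\zeta_{\underline l}\varphi_{\underline l}.\tag{9}$$

This function lies in $B^{\underline s}_{2,\infty}(L)$ if $\kappa\le L2^{-\max_us_u}$.

On the block, the real parts of the coefficients of $P_c(g)$ are polynomials of degree at most $d+1$ in $c$ and the block coefficients of the $g_i$. Each $S_i$ is a proper subset of $[d]$, so there are at most $CN/\min_uk_u=o(N)$ real variables. By (W), these polynomials realize $e^{o(N)}$ sign vectors.

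By Hoeffding's inequality, $\zeta$ agrees with a given sign vector in more than $3N/4$ places with probability at most $e^{-N/8}$. So with probability tending to one, $\zeta$ differs from every realized sign vector in at least $N/4$ places. In that case $D(f_\zeta)\ge\kappa r/2$. This holds uniformly on $\mathcal S$.

Since $0\in\mathcal N$, the risk of any test at separation $\kappa r/2$ is at least $1-\frac12\sqrt{\chi^2}-o(1)$, where $\chi^2$ is the chi-square divergence of the mixture from $\mathbb P_0$. By (4),

$$1+\chi^2=\cosh\Big(\frac{\kappa^2r^2}{N\varepsilon^2}\Big)^N\le\exp\Big(\frac{\kappa^4r^{4+1/\gamma}}{2\varepsilon^4}\Big).$$

For $r=r_\varepsilon$ the right side is $e^{\kappa^4/2}$. Taking $\kappa$ small proves Theorem 4.2.

For $r=r'_\varepsilon$ the right side is $(\log\varepsilon^{-1})^{\kappa^4/2}$. The map $\underline s\mapsto(a_u(\underline s))_u$ is continuous. It is also injective, because $\sum_ua_u=4/(1+4\gamma)$ determines $\gamma$. Since $\mathcal S$ is connected and not a point, some $a_u$ ranges over a nontrivial interval. By (8), there are at least $c\log\varepsilon^{-1}$ points of $\mathcal S$ with distinct level vectors, and hence with disjoint blocks. The likelihood ratios of their priors are independent under $\mathbb P_0$. The average of these priors therefore has $\chi^2\le C(\log\varepsilon^{-1})^{\kappa^4/2-1}$, which tends to zero for $\kappa\le1$. □

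### A.4. Proof of Theorem 5.1

We first choose equations whose relative variation is controlled by the distance to their common zero set. Projections are used for a related purpose by Ji, Kollár and Shiffman [17].

**Lemma A.5.** *Let $V\subsetneq\mathbb C^n$ be a nonempty algebraic set. There are a constant $C$ and a finite set $\mathcal Q$ of nonconstant, nonnegative polynomials on $\mathbb R^n$, vanishing on $V\cap\mathbb R^n$, with the following property. For each $y\in\mathbb R^n\setminus V$, some $p\in\mathcal Q$ satisfies*

$$|\partial^\beta p(y)|\le C\,p(y)\,\mathrm{dist}(y,V)^{-|\beta|}\qquad\text{for all }\beta.$$

**Proof.** We show by induction on $n$ that there are $c>0$ and finitely many nonzero complex polynomials $q$, vanishing on $V$, such that

$$\max_q\mathrm{dist}(y,\{q=0\})\ge c\,\mathrm{dist}(y,V)\qquad\text{for all }y\in\mathbb C^n.\tag{10}$$

By taking products over the irreducible components, we may assume that $V$ is irreducible. If $\dim V=n-1$, its defining equation suffices. This covers the case $n=1$.

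Suppose that $\dim V\le n-2$. The restrictions to $V$ of polynomials of degree at most $b$ form a space of dimension $O(b^{n-2})$. The homogeneous polynomials of degree $b$ form a space of dimension $\binom{b+n-1}{n-1}$. So for a fixed large $b$ and every $y$, there is a nonzero homogeneous $F_y$ of degree $b$ with $F_y(v-y)=0$ for all $v\in V$.

Normalize $F_y$ to have maximum modulus $1$ on the unit sphere. It is then $\ell$-Lipschitz on the unit ball, with $\ell=\ell(b,n)$. A fixed finite $(2\ell)^{-1}$-net of the sphere contains a point $w$ with $|F_y(w)|\ge1/2$. This point is at distance at least $(2\ell)^{-1}$ from every line $\mathbb C(v-y)$, $v\in V$. If $\pi_w$ is the orthogonal projection on $w^\perp$, it follows that $\|\pi_w(v-y)\|\ge\|v-y\|/(2\ell)$. Thus

$$\mathrm{dist}(\pi_wy,\overline{\pi_wV})\ge\mathrm{dist}(y,V)/(2\ell).$$

The set $\overline{\pi_wV}$ is algebraic and has dimension at most $n-2$ in $w^\perp\cong\mathbb C^{n-1}$. Apply the induction hypothesis for each $w$ in the net, and compose the resulting polynomials with $\pi_w$. This proves (10).

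Suppose now that $q$ has no zero in the open ball of radius $\rho$ about $y$. Factorizing $q$ on each complex line through $y$ shows that $|q|\le2^{\deg q}|q(y)|$ on this ball. Cauchy's estimates give $|\partial^\beta q(y)|\le C|q(y)|\rho^{-|\beta|}$. By Leibniz's rule, the polynomials $p=|q|^2$ on $\mathbb R^n$ have the required property. □

The set $V$ of Section 5.1 is the closure of a constructible set, by Chevalley's theorem, and so it is algebraic. For $t$ large it is a proper subset of $\mathbb C^n$, since it has $O(t^{d-1})$ parameters. We also take $t$ large enough for Proposition A.1.

Write $\|p\|_\theta^2=\mathbb E_R\,p(R\theta)^2$ and $\tau=\sigma N^{1/4}$.

**Lemma A.6.** *Under (5), every real polynomial $p$ of degree at most $n_0$ satisfies*

$$\mathrm{Var}(\hat\mu_p)\le C\sum_{\beta\ne0}\tau^{2|\beta|}\|\partial^\beta p\|_\theta^2,\qquad C=C(d,t,n_0).$$

**Proof.** Write $Y_l=\theta+\xi_l$. Then

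$$\hat\mu_p=\sum_{I\subset[n_0]}\frac{(n_0-|I|)!}{n_0!}\Big\langle\nabla^{|I|}\mu_p(\theta),\bigotimes_{l\in I}\xi_l\Big\rangle.$$

The terms are uncorrelated, so $\mathrm{Var}(\hat\mu_p)\le\sum_{j\ge1}\sigma^{2j}\|\nabla^j\mu_p(\theta)\|^2$.

Let $z_1,\dots,z_n$ be the rows of $R$. For a unit tensor $B\in(\mathbb R^N)^{\otimes j}$,

$$\langle\nabla^j\mu_p(\theta),B\rangle=\sum_{i_1,\dots,i_j\le n}\mathbb E_R\big[\partial_{i_1}\cdots\partial_{i_j}p(R\theta)\,\langle B,z_{i_1}\otimes\dots\otimes z_{i_j}\rangle\big].\tag{11}$$

After reordering, $z_{i_1}\otimes\dots\otimes z_{i_j}=\bigotimes_u\zeta_u$. The $\zeta_u$ are independent, and each is a tensor product of $j$ rows of $R_u$. Each such row is either a fixed unit vector or Gaussian.

By Wick's formula, $\mathbb E\zeta_u\zeta_u^T$ is a sum of boundedly many operators, indexed by pairings of the Gaussian factors. A pairing with $b$ pairs inside the left copy of $\zeta_u$ also has $b$ pairs inside the right copy. Each internal pair contributes a vector of norm at most $\sqrt{k_u}$. Each crossing pair contributes an operator of norm at most $1$. Since $b\le j/2$, we get $\|\mathbb E\zeta_u\zeta_u^T\|\le Ck_u^{j/2}$.

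Therefore $\mathbb E_R\langle B,z_{i_1}\otimes\dots\otimes z_{i_j}\rangle^2\le CN^{j/2}$. The Cauchy–Schwarz inequality in (11) gives

$$\|\nabla^j\mu_p(\theta)\|^2\le CN^{j/2}\sum_{|\beta|=j}\|\partial^\beta p\|_\theta^2,$$

which proves the lemma. □

*Concentration.* For $p\in\mathcal Q$ put

$$A_p=\mu_{p^\sharp}(\theta)=\sum_{\beta\ne0}\lambda^{2|\beta|}\|\partial^\beta p\|_\theta^2.$$

This is positive, because some derivative of $p$ of positive order is a nonzero constant. For $K\ge1$, Lemma A.6 gives $\mathrm{Var}(\hat\mu_p)\le CK^{-2}A_p$.

Each $\lambda^{|\beta|}\partial^\beta p^\sharp$ is a sum of boundedly many products $(\lambda^{|\beta_1|}\partial^{\beta_1}p)(\lambda^{|\beta_2|}\partial^{\beta_2}p)$ with $\beta_1,\beta_2\ne0$. By (G), each product has $\|\cdot\|_\theta$-norm at most $CA_p$. So Lemma A.6 also gives $\mathrm{Var}(\hat\mu_{p^\sharp})\le CK^{-2}A_p^2$.

For $K$ large, Chebyshev's inequality shows that with probability at least $1-\alpha/2$,

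$$|\hat\mu_p-\mu_p(\theta)|\le\tfrac12\sqrt{A_p},\qquad|\hat\mu_{p^\sharp}-A_p|\le\tfrac12A_p\qquad\text{for all }p\in\mathcal Q.\tag{12}$$

*Level.* Let $\rho=\mathrm{dist}(\theta,\mathcal N_{\underline k})$. If $\rho=0$, then $R\theta\in V$ for every $R$, so $\mu_p(\theta)=0$. On (12) we have $\hat\mu_p^2\le A_p/4<\hat\mu_{p^\sharp}$, and the test accepts.

*Power.* We have $\mathcal N_{\underline k}=\mathcal M(h)$, where $h$ lists the first basis vectors of the $E_u$, which represent the constant functions. Complete $G'_u$ to a $t$-sketch $G_u=[v_u\ \ G'_u]$. Then $G_u=B_uR_u$ with $B_u=[v_u\ \ I_t]$.

The map $B=\bigotimes_uB_u$ sends $V$ into the closure of $\mathcal M(Gh)$. Hence $\mathrm{dist}(G\theta,\mathcal M(Gh))\le\|B\|\,\mathrm{dist}(R\theta,V)$. Since $\mathbb E\|B\|^2=2^d$, Proposition A.1 and Markov's inequality give

$$\mathbb P_R\{\mathrm{dist}(R\theta,V)\ge c\rho\}\ge1/2.$$

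By Lemma A.5 and the pigeonhole principle, there is a fixed $p\in\mathcal Q$ such that, with probability at least $1/(2\#\mathcal Q)$,

$$|\partial^\beta p(R\theta)|\le C\rho^{-|\beta|}p(R\theta)\qquad\text{for all }\beta.$$

As $p\ge0$, we have $p(R\theta)\le4\,\#\mathcal Q\,\mu_p(\theta)$ outside an event of probability at most $1/(4\#\mathcal Q)$. So $|\partial^\beta p(R\theta)|\le C\rho^{-|\beta|}\mu_p(\theta)$ with probability at least $1/(4\#\mathcal Q)$.

The variable $\partial^\beta p(R\theta)$ is a polynomial of bounded degree in Gaussian variables. The Carbery–Wright inequality therefore yields

$$\|\partial^\beta p\|_\theta\le C\rho^{-|\beta|}\mu_p(\theta).$$

If $\rho/\lambda$ exceeds a large constant, this implies $A_p\le\mu_p(\theta)^2/4$. On (12) we then have $\hat\mu_p^2\ge\frac94A_p>\hat\mu_{p^\sharp}$, and the test rejects.

*Computation.* Expanding $p(R\theta)$ or $p^\sharp(R\theta)$ gives $O(N^{n_0})$ terms. Each is a monomial in $\theta$ times a product of boundedly many Gaussian entries. Its expectation and its polarization take bounded time.

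In the white noise model, draw independent standard Gaussian vectors $\eta_1,\dots,\eta_{n_0}$, let $\bar\eta$ be their average, and set $Y_l=Y+\varepsilon\sqrt{n_0}(\eta_l-\bar\eta)$. These vectors satisfy (5) with $\sigma^2=n_0\varepsilon^2$. Taking $\underline j=\underline j(\underline s,r_\varepsilon)$ and using (2) and (4) gives the last assertion. □

### A.5. Proof of Theorem 5.2

The sets $X_{(n,\dots,n)}\subset(\mathbb C^n)^{\otimes d}$ form an affine $\mathbf{GL}$-variety in the sense of [4]. It has finitely many irreducible components, by Draisma's Noetherianity theorem [10]. The unirationality theorem [4, Theorem 5.4] states that every irreducible affine $\mathbf{GL}$-variety is the target of a dominant equivariant morphism from the product of a finite-dimensional affine variety and a finite sum of Schur functors.

Apply this to each component and combine the results. Every Schur functor is a natural quotient of a tensor power. We thus obtain a finite-dimensional affine variety $B$, integers $d_i\ge1$, and polynomial maps

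$$\Psi_n:B\times\bigoplus_{i\le p}(\mathbb C^n)^{\otimes d_i}\to X_{(n,\dots,n)}$$

that are natural in $\mathbb C^n$ and have Zariski dense image. By Schur–Weyl duality, $\Psi_n(b,g)$ is a linear combination of products $g_{i_1}\otimes\dots\otimes g_{i_q}$ of total order $d$, with their $d$ places permuted. The coefficients are regular functions of $b$ that do not depend on $n$.

Take $\mathbb C^n=E_1\oplus\dots\oplus E_d$, and project on $E_u$ in the $u$-th place for each $u$. By heredity, this projection maps $X_{(n,\dots,n)}$ onto $X_{\underline k}$.

The projected tensor depends on $g_i$ only through its components in $E_{u_1}\otimes\dots\otimes E_{u_{d_i}}$, for sequences of distinct indices. These components vary independently, and we regard each as a factor of type $\{u_1,\dots,u_{d_i}\}$. The projected map then has the form $P_{c(b)}$, with $c$ regular on $B$ and independent of $\underline k$. The set $\mathcal C=c(B)$ is constructible.

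A factor of type $[d]$ must have coefficient zero throughout $\mathcal C$, since otherwise every $X_{\underline k}$ would be the whole space. Discarding such factors, we obtain an algebraic structure $\mathcal N$. It contains $0$, because there is no constant term.

The set $\mathcal N_{\underline k}$ is constructible and Zariski dense in $X_{\underline k}$, so it is also dense in the Euclidean topology. By (2), which holds for complex functions too, $D(f)=0$ if and only if $\mathrm{Proj}_{\underline j}f\in X_{\underline k}$ for all $\underline j$. □

### A.6. Proof of Proposition 6.1

Let $r=\varepsilon^{4\gamma'/(1+4\gamma')}$ and $\underline j=\underline j(\underline s,r)$. Use all wavelets at levels $j_1$ and $j_2$ in the first two directions. In the third direction, keep $k_3\asymp2^{j_3}$ wavelets of level $j_3$ with disjoint supports. Let $N=k_1k_2k_3$, define $f_\zeta$ by (9), and write $\lambda=\kappa r/\sqrt N$. For small $\kappa$, we have $f_\zeta\in B^{\underline s}_{2,\infty}(L)$ and $\lambda\le\varepsilon$.

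Under the null prior, let $\zeta_{abc}=u_{ac}v_{bc}$ with independent uniform signs $u$ and $v$. Because the supports in the third direction are disjoint, $f_\zeta$ has the form $g(x_1,x_3)h(x_2,x_3)$.

Under the alternative prior, let the $\zeta_{abc}$ be independent uniform signs. For fixed $x_3$, a null function has rank at most one in $(x_1,x_2)$. So

$$D(f_\zeta)^2\ge\lambda^2\sum_c\big(k_1k_2-\|\zeta_{\cdot\cdot c}\|_{\mathrm{op}}^2\big).$$

Since $\mathbb E\|\zeta_{\cdot\cdot c}\|_{\mathrm{op}}^2\le C(k_1+k_2)$, we have $D(f_\zeta)\ge\kappa r/2$ with probability tending to one.

Let $Q_0$ and $Q_1$ be the null and alternative mixtures, and put $U_{\underline l}=\tanh(\lambda Y_{\underline l}/\varepsilon^2)$. Under $Q_1$, the $U_{\underline l}$ are independent and centered, with variance $\omega\le2\lambda^2/\varepsilon^2$. Also

$$\frac{dQ_0}{dQ_1}=\mathbb E_{u,v}\prod_{\underline l}(1+\zeta_{\underline l}U_{\underline l})=\sum_H\prod_{\underline l\in H}U_{\underline l}.$$

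Here $H$ runs over the index sets each of whose $k_3$ layers is a subgraph of $K_{k_1,k_2}$ with all degrees even. Such a graph is an edge-disjoint union of cycles, and there are at most $(k_1k_2)^\ell$ cycles of length $2\ell$. Therefore

$$1+\chi^2(Q_0,Q_1)\le\exp\Big(k_3\sum_{\ell\ge2}(k_1k_2\omega^2)^\ell\Big).$$

By the choice of $r$,

$$\sqrt{k_3}\,k_1k_2\omega^2\le\frac{4\kappa^4r^4}{\varepsilon^4k_1k_2k_3^{3/2}}\le C\kappa^4.$$

So $\chi^2(Q_0,Q_1)\le C\kappa^8$ for small $\kappa$. The risk at separation $\kappa r/2$ is thus at least $1-C\kappa^4-o(1)$. □
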